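\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}

\title{Local Private Information Retrieval on Cycles and Paths: A Short Proof of the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In local private information retrieval (PIR) on a simple graph, each edge is a message held by its two end servers, and a server must be unable to tell which of its own messages is wanted. For equal-length messages, a uniform desired index and zero-error decoding, Meel, Nomeir and Ulukus showed that the capacity is $\frac12$ on the cycle with $N\geq3$ vertices, and $\frac{N-1}{2N-4}$ on the path with an odd number $N\geq 3$ of vertices. We give a simpler proof. Its converse is one decoding argument for both graphs: $m$ consecutive retrievals, run with matching queries on overlapping databases, reveal $2m-2$ independent messages. Its scheme uses neither coding nor randomness. The proof also settles the even paths, whose capacity is again $\frac{N-1}{2N-4}$ for $N\geq4$. In addition, we give short derivations of the same authors' lower bounds for bipartite and edge-transitive graphs.
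\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} allows a user to read one message of a replicated database without telling any server which one. The best ratio of message length to download is called the capacity. Sun and Jafar \cite{SJ17} determined it when every server holds every message. When each message has only two copies, the storage can be drawn as a graph whose vertices are servers and whose edges are messages \cite{RTY,BU19,SGT23}. Privacy against all servers is then costly: the capacity is $\frac{2}{N+1}$ on the cycle \cite{BU19} and $\frac2N$ on the path \cite{kong}, where $N$ is the number of servers.

Meel, Nomeir and Ulukus \cite{MNU} introduced \emph{local PIR}, which asks for privacy only against the servers holding the desired message. They proved that the capacity of every cycle is $\frac12$ \cite[Thm.~3]{MNU} and that of an odd path is $\frac{N-1}{2N-4}$ \cite[Thms.~4, 5]{MNU}. Their converse rests on two lemmas about conditional entropies of answers, followed by a chain of information inequalities for the cycle and another for the path. The extended version \cite{MNUlong} states the same capacities. It also gives a single-symbol scheme for general graphs, and the upper bound $\frac12$ for graphs of minimum degree at least two. Even paths are left between $\frac{N-1}{2N-3}$ and $\frac{N-1}{2N-4}$ in \cite{MNU,MNUlong}, and are listed as unresolved in \cite{NMU}.

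In this work, we reprove these two capacity results from the definitions. We run an arbitrary scheme for the indices $1,\ldots,m$ in turn. Each run delivers its own message. In addition, the answers of runs $t-1$ and $t+1$ can be pasted together into a retrieval that never took place, which delivers one more message. Counting the messages gives the converse for both graphs. For achievability, each message is assigned to one of its two servers, which sends it in the clear. This is optimal on cycles and on paths of either parity. We also recover the bipartite and edge-transitive bounds of \cite{MNU}. Its result on disjoint unions is a separate matter and is not revisited.

Several ingredients have precedents. Sun and Jafar \cite{SJbia} give one server the same query for two indices in order to decode two messages. Tian \cite{tian} uses auxiliary ``pseudo-messages'' in a PIR converse. Combining two executions into a third is the cut-and-paste method of communication complexity \cite{KN}. Our first scheme refines the uncoded bipartite scheme of \cite{MNU}. Our second keeps the sums and interference cancellation of the edge-transitive scheme of \cite{MNU}, which also appear in the star scheme of \cite{SGT23}.

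\section{Problem Formulation}
We use the model of \cite{MNU}. Let $G=(V,E)$ be a simple graph with $V=[N]$ and $K\geq1$ edges. Edge $k$ carries a message $W_k$, which is stored at its two endpoints. The messages are independent and uniform on $\mathbb{F}_q^L$, and entropies are in $q$-ary units. A \emph{database} is a value of $(W_1,\ldots,W_K)$. Server $n$ stores $\mathcal{W}_n=\{W_k:k\in\mathcal{I}_n\}$, where $\mathcal{I}_n$ is the set of edges at $n$.

The desired index $\theta$ is uniform on $[K]$, and independent of the messages and of the user's randomness. If $\theta=k$, the user sends discrete random queries $Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$. The collection $\mathcal{Q}=(Q^{[1]},\ldots,Q^{[K]})$ is independent of the messages. Server $n$ returns an answer $A_n^{[k]}$, which is a fixed function of its query and of $\mathcal{W}_n$. A scheme must meet two requirements.

\emph{Local privacy} is the condition $I(\theta;Q_n^{[\theta]},\mathcal{W}_n\,|\,\theta\in\mathcal{I}_n)=0$ for every $n$. Equivalently,
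\begin{align}\label{eq:privacy}
Q_n^{[k]} \text{ has the same law for all } k\in\mathcal{I}_n.
\end{align}

\emph{Decodability} is the condition
\begin{align}\label{eq:decoding}
H(W_k\,|\,A_1^{[k]},\ldots,A_N^{[k]},\mathcal{Q})=0,\quad k\in[K].
\end{align}
Every database has positive probability, whatever the queries. Thus, for each possible value of $Q^{[k]}$, there is a decoder that maps the $N$ answers to $W_k$ correctly on \emph{every} database. (Complete that value to a possible value of $\mathcal{Q}$ and apply \eqref{eq:decoding}.)

The download for index $k$ and the rate are
\begin{align}
D_k=\sum_{n=1}^N H(A_n^{[k]}),\qquad R=\frac{KL}{\sum_{k=1}^K D_k}.
\end{align}
The capacity $C(G)$ is the supremum of $R$ over all $L$ and all schemes.

On the cycle $\mathbf{C}_N$ and the path $\mathbf{P}_N$, message $W_k$ is stored at servers $k$ and $k+1$, so server $n$ stores $W_{n-1}$ and $W_n$. On the cycle, $K=N$, and server and message indices are read modulo $N$. On the path, $K=N-1$, and the nonexistent messages $W_0$ and $W_N$ are ignored.

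\section{Motivating Examples}
Both halves of the proof can be seen on $\mathbf{P}_4$.

\begin{example}[A scheme]
Let $L=1$ and download as in Table~\ref{tab:scheme}. Server~2 is asked for $W_2$ under both of its indices, and server~3 is asked for nothing under both of its indices. Servers 1 and 4 have only one index each. The scheme is therefore locally private, and its rate is $\frac34$.
\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
& server 1 & server 2 & server 3 & server 4\\ \hline
$\theta=1$ & $W_1$ & $W_2$ & & \\ \hline
$\theta=2$ & & $W_2$ & & \\ \hline
$\theta=3$ & & & & $W_3$\\ \hline
\end{tabular}
\caption{An optimal scheme for $\mathbf{P}_4$.}
\label{tab:scheme}
\end{table}

\begin{example}[Three retrievals, four messages]
Run any scheme on the first three databases of Table~\ref{tab:runs}. By privacy, we can give server~2 the same query in runs 1 and 2, and server~3 the same query in runs 2 and 3. The runs deliver $X_1,X_2,X_3$. Now imagine the queries of run~2 applied to the last row. Server~2 would answer as in run~1, and server~3 as in run~3. Servers 1 and 4 would hold only $X_1$ and $X_3$, which are already known. So $Y_2$ can be decoded as well, and $D_1+D_2+D_3\geq4L$.
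\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
& $W_1$ & $W_2$ & $W_3$\\ \hline
run 1, $\theta=1$ & $X_1$ & $Y_2$ & $*$\\ \hline
run 2, $\theta=2$ & $Y_1$ & $X_2$ & $Y_3$\\ \hline
run 3, $\theta=3$ & $*$ & $Y_2$ & $X_3$\\ \hline\hline
imagined run, $\theta=2$ & $X_1$ & $Y_2$ & $X_3$\\ \hline
\end{tabular}
\caption{The $X_t$, the $Y_t$ and the entries $*$ are independent and uniform.}
\label{tab:runs}
\end{table}

\section{Main Results}
We first state the capacity theorem, and then two lower bounds for larger families of graphs.

\begin{theorem}\label{thm:capacity}
For every $N\geq3$,
\begin{align}
C(\mathbf{C}_N)=\frac12,\qquad C(\mathbf{P}_N)=\frac{N-1}{2N-4}.
\end{align}
\end{theorem}
Achievability is shown in Section~\ref{sec:owner} and the converse in Section~\ref{sec:converse}. These two sections form the whole proof.

\begin{remark}
Theorem~\ref{thm:capacity} contains \cite[Thms.~3, 5]{MNU}. It also shows that the upper bound for paths is attained when $N$ is even.
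\end{remark}

\begin{theorem}\label{thm:owner}
For every simple graph $G$ with $K\geq1$ edges,
\begin{align}\label{eq:owner}
C(G)\geq K\Big(\sum_{\{i,j\}\in E}\min\{\deg(i),\deg(j)\}\Big)^{-1}.
\end{align}
\end{theorem}
The proof is in Section~\ref{sec:owner}.

\begin{corollary}[{\cite[Thm.~4]{MNU}}]
If $G$ is bipartite and $V'$ is either of its two sides, then $C(G)\geq K/\sum_{n\in V'}\deg(n)^2$.
\end{corollary}
Indeed, each minimum in \eqref{eq:owner} is at most the degree of the endpoint in $V'$. Bounding it instead by the average of the two degrees gives $C(G)\geq 2K/\sum_{n\in V}\deg(n)^2$ for every $G$, which is \cite[Thm.~5]{MNUlong}.

A graph is \emph{edge-transitive} if its automorphisms act transitively on its edges.

\begin{theorem}\label{thm:transitive}
Let $G$ be a simple edge-transitive graph with a vertex of degree $d\geq1$. For every $t\in[d]$,
\begin{align}
C(G)\geq\frac{1}{g(d,t)},\quad\text{where } g(d,t)=\frac dt+t-1.
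\end{align}
\end{theorem}
The proof is in Section~\ref{sec:transitive}.

\begin{corollary}
Let $\{i,j\}$ be an edge of a simple edge-transitive graph $G$. For all $t_i\in[\deg(i)]$, $t_j\in[\deg(j)]$ and $\lambda\in[0,1]$,
\begin{align}
C(G)\geq\frac{1}{\lambda\, g(\deg(i),t_i)+(1-\lambda)\,g(\deg(j),t_j)}.
\end{align}
\end{corollary}
This holds because a weighted average is at least its smaller term. The bound of \cite[Thm.~2]{MNU} is the case of one particular weight $\lambda=\lambda(t_i,t_j)$, maximized over $t_i$ and $t_j$.

\section{Achievability Proofs}
\subsection{Proof of Theorem~\ref{thm:owner} and Achievability of Theorem~\ref{thm:capacity}}\label{sec:owner}
Let $L=1$. Let each message be \emph{owned} by its endpoint of smaller degree, with ties broken arbitrarily. To retrieve $W_k$, ask each of the two servers storing it for all the messages that this server owns. One of them sends $W_k$. Server $n$ receives the same query for all $k\in\mathcal{I}_n$, so \eqref{eq:privacy} holds. A message owned by server $n$ is downloaded for exactly $\deg(n)$ values of $k$. Hence,
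\begin{align}
\sum_{k=1}^K D_k=\sum_{\{i,j\}\in E}\min\{\deg(i),\deg(j)\},
\end{align}
which proves Theorem~\ref{thm:owner}. This sum is $2N$ on $\mathbf{C}_N$ and $2+2(N-3)=2N-4$ on $\mathbf{P}_N$, giving the rates in Theorem~\ref{thm:capacity}.

\subsection{Proof of Theorem~\ref{thm:transitive}}\label{sec:transitive}
Call a server \emph{active} if its degree is $d$. Automorphisms preserve degrees, so all edges have the same number $c\in\{1,2\}$ of active endpoints. Let $L=ct$, and cut each message into $c$ blocks of $t$ symbols, one for each active endpoint. An active server writes its $d$ blocks as $(w_{a,1},\ldots,w_{a,t})$, $a\in\mathbb{Z}_d$, and forms the $d$ sums
\begin{align}
\sum_{s=1}^t w_{b+s,\,s},\quad b\in\mathbb{Z}_d.
\end{align}
Each symbol of these blocks occurs in exactly one sum. Since $t\leq d$, the terms of a sum come from different messages.

To retrieve $W_k$, ask each active endpoint of edge $k$ for its $d$ sums, and ask an inactive endpoint for nothing. Each of the $ct$ symbols of $W_k$ arrives added to $t-1$ symbols of other messages. Download each of these interfering symbols from the other server storing it, and subtract. As $G$ is simple, that server is not an endpoint of edge $k$. Therefore, server $n$ receives the same query for all $k\in\mathcal{I}_n$, and \eqref{eq:privacy} holds. Finally, $D_k\leq cd+ct(t-1)=L\,g(d,t)$.

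\section{Converse Proof for Cyclic and Path Graphs}\label{sec:converse}
Both upper bounds follow from one lemma.

\begin{lemma}\label{lem:runs}
Let $N\geq3$. Every local PIR scheme satisfies
\begin{align}\label{eq:runs}
D_1+\cdots+D_m\geq(2m-2)L,
\end{align}
on $\mathbf{C}_N$ for all $m\geq2$, and on $\mathbf{P}_N$ for $m=N-1$.
\end{lemma}

\begin{Proof}
We run the scheme $m$ times, with $\theta=t$ in run $t$.

\emph{Queries.} Draw the queries of run~1 as the scheme prescribes. For $t=2,\ldots,m$, draw those of run $t$ from the law of $Q^{[t]}$, conditioned on server $t$ receiving the same query as in run $t-1$. By \eqref{eq:privacy}, $Q_t^{[t-1]}$ and $Q_t^{[t]}$ have the same law. So, by induction, this is well defined and the queries of run $t$ have the law of $Q^{[t]}$.

\emph{Databases.} Independently of the queries, draw independent uniform messages $X_1,\ldots,X_m$ and $Y_0,\ldots,Y_{m+1}$. (These subscripts are not reduced modulo $N$.) In run $t$, set
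\begin{align}
(W_{t-1},W_t,W_{t+1})=(Y_{t-1},X_t,Y_{t+1}),
\end{align}
and draw all other messages afresh. Taken alone, run $t$ is an ordinary execution of the scheme, so the entropies of its answers add up to $D_t$.

\emph{Decoding.} Run $t$ reveals $X_t$, for each $t\in[m]$. Now fix $1<t<m$, and imagine the queries of run $t$ applied to the database with
\begin{align}
(W_{t-1},W_t,W_{t+1})=(X_{t-1},Y_t,X_{t+1})
\end{align}
and zeros elsewhere. All the answers are available to us:
\begin{itemize}
\item Server $t$ holds $(X_{t-1},Y_t)$. Its storage and query, and hence its answer, are those of run $t-1$.
\item Server $t+1$ holds $(Y_t,X_{t+1})$. Its storage and query, and hence its answer, are those of run $t+1$.
\item Every other server holds only known values, so we can compute its answer.
\end{itemize}
The decoder of run $t$ is correct on every database, so from these answers it returns $Y_t$.

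Thus, the queries $\mathbf{Q}$ and answers $\mathbf{A}$ of the $m$ runs determine $X_1,\ldots,X_m,Y_2,\ldots,Y_{m-1}$. These $2m-2$ messages are uniform, mutually independent, and independent of $\mathbf{Q}$. Hence,
\begin{align}
(2m-2)L\leq H(\mathbf{A}\,|\,\mathbf{Q})\leq H(\mathbf{A})\leq D_1+\cdots+D_m,
\end{align}
as claimed.
\end{Proof}

\medskip
We now finish the proof of Theorem~\ref{thm:capacity}. On $\mathbf{P}_N$, the lemma reads $\sum_{k=1}^{N-1}D_k\geq(2N-4)L$, so $R\leq\frac{N-1}{2N-4}$. On $\mathbf{C}_N$, taking $m=rN$ gives $r\sum_{k=1}^ND_k\geq(2rN-2)L$. Dividing by $r$ and letting $r\to\infty$ yields $\sum_{k=1}^ND_k\geq2NL$, so $R\leq\frac12$.

\begin{remark}
The reason for the bound is the one found in \cite{MNU}: the interference that $W_t$ causes in retrievals $t-1$ and $t+1$ amounts to a whole message. There, this is measured by conditional entropies, which must be carried from one index to another by \cite[Lemmas~1, 2]{MNU} and then regrouped. Here, that message is decoded. Neither of those lemmas is needed, entropy enters only in the final count, and the path requires no separate calculation.
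\end{remark}

\end{document}
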